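# Kernel Construction of Lyapunov Functions without Smooth Koopman Eigenfunctions: Smoothness Thresholds at a Single Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov function can be computed as a quadratic form in principal Koopman eigenfunctions obtained by kernel collocation. At a resonant equilibrium one of these eigenfunctions may have no smooth version, and the collocation problem then has nothing in its native space to approximate. We ask whether the output is still a Lyapunov function. We consider smooth systems in $\mathbb R^d$ whose Jacobian is diagonalizable, with negative real eigenvalues and at most one resonance. The kernel has Sobolev order $s>1+d/2$, and the points are quasi-uniform in a domain inside the basin of attraction. With suitable weights and sufficiently dense points, the output is a strict Lyapunov function on any given compact forward invariant subset of the domain, provided that $d=2$, or $d=3$ and $s>1+\sqrt3$, or $d\ge4$ and $s>d(d+7)/8$. Conversely, if $d=3$ and $s<1+\sqrt3$, or if $s\le(d-4)^2/8$, there are a quadratic system and arbitrarily dense quasi-uniform point sets for which every positive definite quadratic form fails near the equilibrium. The smoothness required of the kernel therefore grows like $d^2/8$.

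## 1 Introduction

A Lyapunov function proves that an equilibrium is stable and gives an inner estimate of its basin of attraction. Explicit formulas are rare, so such functions are usually computed, for instance by collocation with radial basis functions [4, 5].

The Koopman operator offers a systematic construction. Its principal eigenfunctions linearize the flow, and the sum of their squares is a Lyapunov function [3]. Smooth principal eigenfunctions exist under nonresonance conditions on the Jacobian [8]. At a resonance, $C^1$ eigenfunctions still exist [9], but logarithmic terms limit their regularity; see [10] for a recent account.

Lee et al. [2] compute principal eigenfunctions by minimum-norm collocation in a reproducing kernel Hilbert space (RKHS). Giesl, Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya [1] assemble the results into a Lyapunov candidate $V^*$ and verify it afterwards on a triangulation. The error bounds in both papers involve the RKHS norm of an exact solution. Bierwart and Mauroy prove error bounds for Taylor approximations under nonresonance [6], and validate a kernel variant by sampling [7]. None of these results predicts what $V^*$ does when the RKHS contains no exact solution. Yet the collocation problem remains solvable in that case, as Remark 1 of [1] observes.

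This paper asks whether $V^*$ is then still a Lyapunov function. We treat diagonalizable Jacobians with negative real eigenvalues and at most one resonance, kernels with native space $H^s(\mathbb R^d)$ for $s>1+d/2$, and quasi-uniform points. The answer depends on $s$ and $d$.

| Dimension | Success for all such systems (Theorem 1) | Failure for some system and point sets (Theorem 2) |
|---|---|---|
| $d=2$ | every $s$ | none |
| $d=3$ | $s>1+\sqrt3$ | $s<1+\sqrt3$ |
| $d\ge4$ | $s>d(d+7)/8$ | $s\le (d-4)^2/8$, and $s$ close to $1+d/2$ |

Success means that, for sufficiently dense points, $V^*$ is a strict Lyapunov function on a given compact forward invariant subset of the domain, with no exceptional neighborhood of the equilibrium. The collocation problem is unchanged; we only choose the quadratic form, using the computed RKHS norms. Failure means that for every positive definite form, $V^*$ increases somewhere within a distance of the equilibrium comparable to the fill distance.

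The thresholds arise from a competition. The minimizer can imitate the singular eigenfunction, or it can satisfy the conditions at the origin with a small bump and discard its linear part elsewhere. We bound the cost of the first option from above, and prove that in stiff systems the second is forced when $s$ is too small. Interpolation of functions outside the native space is well understood [16], but here the data are residuals of an equation and do not single out a target function.

Section 2 fixes the setting, and Section 3 describes the resonance. Section 4 estimates the residual and the norm of the collocation solution. Sections 5 and 6 prove the positive and negative results. Section 7 gives examples and Section 8 concludes.

## 2 Background on Lyapunov functions

Consider
$$\dot x=f(x),\qquad f\in C^\infty(\mathbb R^d,\mathbb R^d),\qquad f(0)=0,\qquad d\ge2, \tag{1}$$
with flow $S_t$. The origin is exponentially stable, with basin of attraction $\mathcal A$. We assume:

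**(A1)** $\Omega$ is a bounded open neighborhood of $0$ with $\overline\Omega\subset\mathcal A$.

The domain need not be invariant. We draw conclusions on the open set
$$\Omega^+=\{x: S_tx\in\Omega\text{ for all }t\ge0\}.$$
The forward orbit of a compact subset of $\Omega^+$ has compact closure in $\Omega^+$.

**Definition 1.** A $C^1$ function $V$ with $V(0)=0$ is a *strict Lyapunov function on $K$* if $V>0$ and $\dot V:=\nabla V\cdot f<0$ on $K\setminus\{0\}$.

A uniform error bound on $\dot V$, as in [1, 5], gives negativity only outside a neighborhood of the origin. We will use estimates relative to $|x|$ instead.

We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $e_j$ for the coordinate vectors. On subsets of $\mathbb R^d$, $H^s$ carries the Sobolev–Slobodeckij norm, with top-order seminorm $|\cdot|_{H^s}$.

## 3 Koopman eigenfunctions and resonances

Let $E=Df(0)$ have eigenvalues $-a_1,\dots,-a_d$. A *resonance* is a pair $(i,\alpha)$ with $\alpha\in\mathbb N_0^d$, $|\alpha|\ge2$ and $a_i=\alpha\cdot a$.

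**(A2)** $E$ is diagonalizable, $0<a_1\le\dots\le a_d$, and there is at most one resonance.

A resonance involves only slower variables: $\alpha_l>0$ implies $a_l<a_i$. Hence the last condition is automatic for $d=2$. In general it excludes a set of spectra of codimension two.

Fix a basis of left eigenvectors $w_j$, and put $A=\operatorname{diag}(a_j)$ and $D_ju=\nabla u\cdot f+a_ju$.

**Definition 2.** A *principal eigenfunction* for $w_j$ is a $C^1$ solution of $D_j\varphi=0$ of the form $\varphi=w_j^\top x+h$, with $h(0)=0$ and $\nabla h(0)=0$.

For every $C^1$ function $u$,
$$u(x)=e^{a_jT}u(S_Tx)-\int_0^Te^{a_jt}(D_ju)(S_tx)\,dt. \tag{2}$$

### 3.1 Normal form

By the theorem of Sternberg and Chen [11, 12], a formal conjugacy between $C^\infty$ vector fields at a hyperbolic equilibrium is the Taylor series of a local $C^\infty$ conjugacy. Apply this to the Poincaré–Dulac normal form, and extend the conjugacy along the flow as in [13]. This gives smooth coordinates $y_j=w_j^\top x+O(|x|^2)$ on all of $\mathcal A$ in which
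$$\dot y=-Ay+c\,y^\alpha e_i,\qquad S_ty=e^{-tA}(y+ct\,y^\alpha e_i). \tag{3}$$
If there is no resonance, we put $c=0$ and $i=d$. For $j\ne i$, the coordinate $y_j$ is a smooth principal eigenfunction.

### 3.2 Nonexistence of smooth eigenfunctions

If $c\neq0$, there is no principal eigenfunction of class $C^{|\alpha|}$ for $w_i$. This is classical: for any $\varphi=y_i+O(|y|^2)$ of that class, the coefficient of $y^\alpha$ in the expansion of $D_i\varphi$ equals $c$.

In particular, the Sobolev regularity asserted in [1, Theorem 2] and [2, Theorem 5] requires further hypotheses. We do not use those statements.

## 4 Kernels and symmetric collocation

**(A3)** The RKHS $\mathcal H_k$ equals $H^s(\mathbb R^d)$ with equivalent norms, and $\tau:=s-d/2>1$.

This covers Matérn kernels with smoothness parameter $\tau$ and Wendland kernels of class $C^{2\tau-1}$ [14]. The condition $\tau>1$ makes evaluation of first derivatives continuous.

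For a finite set $Z\subset\Omega\setminus\{0\}$, the method of [1, 2] computes $\varphi_j^*=w_j^\top x+h_j^*$, where
$$h_j^*=\operatorname*{arg\,min}\big\{\|h\|_{\mathcal H_k}:\ h(0)=0,\ \nabla h(0)=0,\ D_j(w_j^\top x+h)=0\text{ on }Z\big\}. \tag{4}$$
The constraints are linearly independent, so there is a unique solution. Put
$$N_j=1+\|h_j^*\|_{\mathcal H_k}.$$
Fix $\zeta\in C_c^\infty(\mathcal A)$ equal to $1$ near $\overline\Omega$. Then $\|\zeta\varphi_j^*\|_{H^s}\le CN_j$.

**Definition 3.** $Z$ is *$(\rho,M)$-uniform* if every point of $\Omega$ is within distance $\rho$ of $Z$, and distinct points of $Z\cup\{0\}$ are at least $\rho/M$ apart.

In Sections 4 and 5, $M$ is fixed, $\rho$ is small, and constants do not depend on $\rho$ or $Z$. If $c\ne0$ and $\tau>|\alpha|$, then $N_i\to\infty$ as $\rho\to0$. Otherwise a weak limit would contradict Section 3.2.

### 4.1 The residual

We use the Bramble–Hilbert lemma in the following form [17]. Let $B\subset\mathbb R^{d'}$ be a ball or cube of radius $r$, and let $p$ be the $L^2(B)$-projection of $u$ onto polynomials of degree $<s$. For fixed $r$ we have $\|u-p\|_{H^s(B)}\le C|u|_{H^s(B)}$. By scaling and Sobolev embedding, if $s>1+d'/2$,
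$$\|u-p\|_{L^\infty(B)}+r\|\nabla(u-p)\|_{L^\infty(B)}\le Cr^{s-d'/2}|u|_{H^s(B)}. \tag{5}$$
The next lemma adapts the zeros lemma of [15] to the vanishing of $f$ at the origin.

**Lemma 1.** There are $L\ge1$ and $C$ with the following property. Let $u\in H^s(\mathbb R^d)$ satisfy $u(0)=0$ and $D_ju=0$ on $Z$. Let $x\in\Omega$ and $0<r\le1$, and suppose that every point of $B(x,2Lr)$ is within $r$ of $Z$. Then
$$|D_ju(x)|\le Cr^{\tau-1}|x|\,\|u\|_{H^s(B(x,2Lr))}. \tag{6}$$
If the hypothesis holds at each point of a measurable set $K$, then
$$\big\|\,|x|^{-1}D_ju\,\big\|_{L^2(K)}\le Cr^{s-1}\|u\|_{H^s}. \tag{7}$$

*Proof.* Put $x_0=x$ if $|x|\ge Lr$, and $x_0=0$ otherwise. Let $B=B(x_0,Lr)$ and normalize $\|u\|_{H^s(B)}=1$. Take $p$ as in (5), so that $|\nabla p|\le Cr^{-1-d/2}$ on $B$. Let $f_0$ be the Taylor polynomial of $f$ at $x_0$ of degree $\lceil s\rceil$. Then $D_ju=q+\mathcal E$, where
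$$q=\nabla p\cdot f_0+a_jp,\qquad \mathcal E=D_j(u-p)+\nabla p\cdot(f-f_0).$$
By (5), $|\mathcal E|\le Cr^{\tau-1}(|x_0|+r)$ on $B$.

The polynomial $q$ has degree at most $2\lceil s\rceil$ and equals $-\mathcal E$ on $Z\cap B$, which is $2r$-dense in $B$. For $L$ large in terms of $s$, Markov's inequality gives
$$\|q\|_{L^\infty(B)}+r\|\nabla q\|_{L^\infty(B)}\le Cr^{\tau-1}(|x_0|+r).$$
This proves (6) when $x_0=x$. When $x_0=0$, the same estimates give $|q(x)-q(0)|+|\mathcal E(x)-\mathcal E(0)|\le Cr^{\tau-1}|x|$, and $D_ju(0)=0$.

Finally, (7) follows from (6) and $\int\|u\|^2_{H^s(B(x,2Lr))}dx\le Cr^d\|u\|_{H^s}^2$. ∎

### 4.2 Growth of the norm

For $j\ne i$, the function $\zeta(y_j-w_j^\top x)$ is admissible in (4), so $N_j\le C$. The same holds for $j=i$ if $c=0$. Cutting off $w_i^\top x$ at scale $\rho$ always gives $N_i\le C\rho^{1-\tau}$. We need to improve on this exponent.

Suppose $c\neq0$. Choose $p\le q<i$ with $e_p+e_q\le\alpha$, and put $\theta=e_p+e_q+(\frac12,\dots,\frac12)$. For $b\in[0,1]^d$ and $t\ge0$ define
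$$b_l(t)=(b_l-a_lt)_+,\qquad \Gamma_0=s-1-b_q-\tfrac12\sum_lb_l,\qquad \Gamma_j(t)=s\,b_j(t)-\theta\cdot b(t).$$

**Lemma 2.** Suppose that $b_p+b_q\ge b_i$, that $\gamma>\Gamma_0$, and that $\gamma>\max_{t\ge0}\Gamma_j(t)$ for $j=1,\dots,d$. Then $N_i\le C\rho^{-\gamma}$ for all $(\rho,M)$-uniform sets.

*Proof.* **Part 1 (Correcting a residual).** Let $g$ be smooth on $\mathcal A$, with $g(0)=0$ and $\nabla g(0)=w_i$. Let $\chi_1\in C_c^\infty(B_{1/3})$ equal $1$ near $0$. Subtract from $g$ the function
$$\sum_{z\in Z}\frac{D_ig(z)}{|f(z)|^2}\,f(z)\cdot(x-z)\,\chi_1\!\Big(\frac{M(x-z)}{\rho}\Big).$$
This removes the residual on $Z$ and changes nothing near $0$. The summands have disjoint supports, and $|f(z)|\ge|z|/C$ on $\overline\Omega$. Computing integer-order norms and interpolating gives
$$N_i\le C+C\|\zeta g\|_{H^s}+C\rho^{1-\tau}\Big(\sum_{z\in Z}\frac{|D_ig(z)|^2}{|z|^2}\Big)^{1/2}. \tag{8}$$
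We may estimate the right side in the coordinates $y$.

**Part 2 (A regularized logarithm).** Let $\delta_l=\rho^{b_l}$ and $\chi(y)=\prod_l\chi_0(y_l/\delta_l)$, where $\chi_0\in C_c^\infty(-1,1)$ equals $1$ near $0$. Put
$$g(y)=y_i+c\,y^\alpha\int_0^\infty\big(1-\chi(S_ty)\big)\,dt.$$
On the support of $\zeta$, the integrand vanishes for $t\ge C\log(1/\rho)$. The integral is smooth and has orbital derivative $\chi-1$. Since $D_iy^\alpha=0$ and $D_iy_i=cy^\alpha$, we obtain $D_ig=cy^\alpha\chi$.

The support of $\chi$ contains at most $C\prod_l(\delta_l/\rho)$ points of $Z$, and $|y^\alpha|/|y|\le\delta_q$ there. So the last term of (8) is at most $C\rho^{-\Gamma_0}$.

In the variables $\xi_l=e^{-a_lt}y_l/\delta_l$, formula (3) gives
$$\chi(S_ty)=\chi_0\Big(\xi_i+ct\,\frac{\delta^\alpha}{\delta_i}\,\xi^\alpha\Big)\prod_{l\ne i}\chi_0(\xi_l).$$
Here $\delta^\alpha/\delta_i\le1$, because $b_p+b_q\ge b_i$. Write $t=t'\log(1/\rho)$ and $\hat\delta_l=\min(1,\delta_le^{a_lt})=\rho^{b_l(t')}$.

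Up to constants and powers of $\log(1/\rho)$, the function $\zeta y^\alpha\chi(S_ty)$ is supported in the box $|y_l|\le\hat\delta_l$, and its derivative of multi-index $\beta$ is bounded by $\hat\delta^{\alpha-\beta}$. Up to the same factors, its $H^s$ norm is therefore at most
$$(\min_l\hat\delta_l)^{-s}\prod_l\hat\delta_l^{\theta_l}=\rho^{-\max_j\Gamma_j(t')}.$$
Integrate in $t$. The strict inequalities for $\gamma$, which imply $\gamma>0$, absorb the logarithms. ∎

Define $s_2=2$, $s_3=1+\sqrt3$, and $s_d=d(d+7)/8$ for $d\ge4$.

**Proposition 1.** If $s>s_d$, there is $\gamma<\tau-1$ such that $N_i\le C\rho^{-\gamma}$ for all $(\rho,M)$-uniform sets.

*Proof.* We may assume $c\ne0$. We find $b$ with $b_p+b_q\ge b_i$ such that $\Gamma_0$ and all $\max_t\Gamma_j(t)$ are less than $\tau-1$.

**Case 1 ($d\ge4$).** Put $\Theta=\sum_l\theta_l=2+d/2\le s$ and $b_j=1-s^{-1}\sum_{l>j}\theta_l$. Then $s(1-b_p)+s(b_i-b_q)\le d\le s$, so $b_p+b_q\ge b_i$.

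We have $\Gamma_j(t)\le sb_j(t)-\sum_{l\le j}\theta_lb_l(t)$. While $b_j(t)>0$, this upper bound has slope at most $(\Theta-s)a_j\le0$. Afterwards it is nonpositive. Its value at $t=0$ is at most
$$s-\Theta+\frac1s\sum_{l<l'}\theta_l\theta_{l'}\le\tau-2+\frac{d(d+7)}{8s}<\tau-1,$$
where we used $\sum_l\theta_l^2\ge4+d/4$. Also $\Gamma_0=\Gamma_d(0)-1+b_p\le\Gamma_d(0)$.

**Case 2 ($d\le3$ and some $\alpha_p\ge2$).** Take $q=p$, $b_p=1-\varepsilon$, and $b_l=2\varepsilon$ for $l\ne p$. Then
$$\Gamma_p(t)\le(1-\varepsilon)(s-\tfrac52)_+,\qquad\Gamma_l(t)\le2\varepsilon s\quad(l\neq p),\qquad \Gamma_0=s-\tfrac52+(\tfrac52-d)\varepsilon.$$
For small $\varepsilon>0$ these are less than $s-1-d/2$, and $2b_p\ge b_i$.

**Case 3 ($d=3$ and $\alpha=e_1+e_2$).** Here $\theta=(\frac32,\frac32,\frac12)$. Rescale time so that $a=(a_1,1,1+a_1)$ with $a_1\le1$. Put
$$\beta_1=\frac{(s-1)(s-2)}{s^2-s+2},\qquad\beta_2=\frac{s(s-1)}{s^2-s+2}.$$
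Direct computation gives
$$\gamma_0:=(s-\tfrac32)\beta_1=(s-2)\beta_2-\tfrac32\beta_1=s-1-2\beta_2-\tfrac12\beta_1.$$
The inequality $\gamma_0<s-\frac52$ is equivalent to $s^2-2s-2>0$, which holds by assumption.

Take $b=(\max(\beta_1,a_1\beta_2),\beta_2,\beta_2)$. Then $b_1+b_2\ge b_3$, $\Gamma_0\le\gamma_0$, $\Gamma_2(0)\le\gamma_0$ and $\Gamma_3\le\Gamma_2$. The function $\Gamma_2$ is nonpositive for $t\ge\beta_2$. On $[0,\beta_2]$ it is piecewise linear with a single break at $t_*=\beta_2/(1+a_1)$, where
$$\Gamma_2(t_*)=sa_1t_*-\tfrac32b_1.$$
If $a_1\beta_2\le\beta_1$, then $\Gamma_2(t_*)\le\gamma_0$ and $\Gamma_1\le\gamma_0$. Otherwise $b_1(t)=a_1b_2(t)$, so $\Gamma_1\le\Gamma_2$, and
$$\Gamma_2(t_*)=\beta_2a_1\Big(\frac s{1+a_1}-\frac32\Big)\le s+\tfrac32-\sqrt{6s}<s-\tfrac52,$$
because $s>8/3$. ∎

## 5 Constructing Lyapunov functions at a resonance

The candidate of [1] is $V^*=\sum_{j,l}P_{jl}\varphi_j^*\varphi_l^*$, where $P$ and $AP+PA$ are positive definite. Every positive diagonal matrix qualifies. We choose
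$$V^*=\sum_{j=1}^dN_j^{-2}(\varphi_j^*)^2. \tag{9}$$
The weights are available from the linear systems that solve (4). They require no knowledge of the normal form.

**Theorem 1 (Validity).** Assume (A1)–(A3) and $s>s_d$. Let $K\subset\Omega^+$ be compact, $M\ge1$ and $0<\beta<a_1$. There is $\rho_0>0$ such that, for every $(\rho,M)$-uniform set with $\rho<\rho_0$, the function (9) satisfies
$$V^*(x)>0,\qquad \dot V^*(x)\le-2\beta V^*(x)\qquad\text{for all }x\in K\setminus\{0\}.$$

*Proof.* Put $\Psi=(\varphi_j^*/N_j)_j$ and $\varepsilon=\rho^{\tau-1}$, so that $V^*=|\Psi|^2$. By (6), $|\dot\Psi+A\Psi|\le C\varepsilon|x|$ on $K$. Hence
$$\dot V^*\le-2a_1|\Psi|^2+C\varepsilon|x||\Psi|.$$
It suffices to prove that $\inf_{K\setminus\{0\}}|\Psi(x)|/(\varepsilon|x|)\to\infty$ as $\rho\to0$, uniformly in $Z$.

Suppose not. Then along a sequence of point sets with $\rho\to0$, whose index we suppress, there are points $x\in K\setminus\{0\}$ with
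$$|\Psi(x)|\le C\varepsilon|x|,\qquad x\to\bar x\in K.$$
For $j\ne i$ the norms $N_j$ are bounded. We may therefore assume that $\varphi_j^*$ converges in $C^1$ to a principal eigenfunction $\varphi_j$ on $\Omega$. This limit need not be $y_j$. From now on we use the coordinates (3).

**Part 1 (Estimates on the fast manifold).** Let $J=\{j:a_j<a_i\}$ and $W=\{y\in\Omega^+:y_J=0\}$. On $W$ the flow is linear, and $|S_ty|\le e^{-a_it}|y|$. We claim that, on compact subsets of $W$,
$$|\varphi_J^*(y)|\le C\varepsilon|y|,\qquad|\varphi_i^*(y)-y_i|\le CN_i\,\varepsilon\log(1/\varepsilon)\,|y|. \tag{10}$$
The first bound follows from (2) and (6) by letting $T\to\infty$.

For the second, apply (2) to $u=\varphi_i^*-y_i$, noting that $D_iy_i=0$ on $W$. Fix $0<\sigma<\min(1,\tau-1)$. Since $u$ and $\nabla u$ vanish at $0$, Sobolev embedding gives $|u(y)|\le CN_i|y|^{1+\sigma}$. Thus (2) yields
$$|u(y)|\le CN_i\big(e^{-\sigma a_iT}+\varepsilon T\big)|y|.$$
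Choose $T$ with $e^{-\sigma a_iT}=\varepsilon$. This proves (10). By Proposition 1, $N_i\varepsilon\log(1/\varepsilon)\to0$.

**Part 2 (The point $x$ is close to $W$).** By (10), $\varphi_J$ vanishes on $W$. By the implicit function theorem, its zero set coincides with $W$ near $0$. Since $\varphi_J(\bar x)=0$, the orbit of $\bar x$ lies in this zero set and so enters $W$. By (3), $\bar x\in W$.

The identity $\varphi_j=e^{a_jT}\varphi_j\circ S_T$, with $T$ large, shows that the gradients of the $\varphi_j$, $j\in J$, are independent at $\bar x$. Their components tangent to $W$ vanish. Hence the matrix $H=\partial\varphi_J/\partial y_J(\bar x)$ is invertible.

Let $x'$ be obtained from $x$ by setting the coordinates in $J$ to zero. Then $x'\to\bar x$, and $C^1$ convergence gives
$$\varphi_J^*(x)-\varphi_J^*(x')=(H+o(1))\,x_J.$$
The left side is $O(\varepsilon|x|)$, so $|x-x'|\le C\varepsilon|x|$. The maps $\Psi$ are uniformly Lipschitz. Therefore $x'\ne0$ and $|\Psi(x')|\le C\varepsilon|x'|$.

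**Part 3 (Contradiction).** Let $F$ have components $\varphi_j$ for $j\ne i$, and $y_i$ in position $i$. By Part 2 and (10), $|F(x')|/|x'|\to0$. Since $DF(0)=I$, this forces $\bar x\ne0$ and $F(\bar x)=0$.

On $W$ we have $F\circ S_t=e^{-tA}F$. So $F$ vanishes on the orbit of $\bar x$, which accumulates at $0$. This contradicts $DF(0)=I$. ∎

**Remark 1.** The proof does not use convergence of $\varphi_i^*$. The weight $N_i^{-1}$ gives the uniform Lipschitz bound in Part 2, although $N_i$ may diverge.

## 6 Failure of the construction for rough kernels

Let $d\ge3$, and write $d=n+2m+2$ with $n\in\{1,2\}$ and $m\ge0$. Consider the condition
$$\frac{s(\tau-1)}{s-1}\left[\frac s{s-2}\Big(\frac s{s-1}\Big)^m-1\right]<m+1 \tag{11}$$
and the system
$$\dot x=-Ax+x_1x_{d-1}e_d,\qquad a_d=a_1+a_{d-1}, \tag{12}$$
with $w_j=e_j$. By (3), it is globally asymptotically stable.

**Theorem 2 (Failure).** Let $s>1+d/2$ satisfy (11). There is a system (12) satisfying (A2) with the following property. For every bounded open $\Omega\supset[-1,1]^d$, every kernel satisfying (A3) and every $\eta>0$, there are $M$ and $\rho_0$ such that each $\rho<\rho_0$ admits a $(\rho,M)$-uniform set for which:

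1. $|\varphi_d^*(te_d)|\le\eta t$ for $2\rho\le t\le1$;
2. for every positive definite $P$, the function $V^*=\sum P_{jl}\varphi_j^*\varphi_l^*$ has $\dot V^*>0$ at some point of $B_{2\rho}$.

For $d=3$, condition (11) is equivalent to $s<1+\sqrt3$. For $d\ge4$, it holds if $s\le(d-4)^2/8$ or if $s$ is sufficiently close to $1+d/2$.

Every exact principal eigenfunction for $e_d$ takes the value $t$ at $te_d$. Statement 1 thus says that the computed function loses its linear part along this whole segment.

*Proof.* **Part 1 (The system and the points).** Fix a small $\varepsilon>0$, depending only on $s$ and $d$, to be specified in Part 5. Put $d_j=n+2j$, so that $d_{m+1}=d$. Let $a_1=1$, and let $a_2=\sqrt2$ if $n=2$. The remaining rates come in pairs:
$$(\mu_1,\mu_1),\ \dots,\ (\mu_m,\mu_m),\ (\mu_{m+1},\mu_{m+1}+1).$$
Choose them so that
$$\varepsilon\mu_j\ge2+\sum_{l\le d_{j-1}}a_l$$
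and so that $1,\sqrt2,\mu_1,\dots,\mu_{m+1}$ are rationally independent. Then $a_d=a_1+a_{d-1}$ is the only resonance. Write $Q_R$ for the cube $[-R,R]^{d'}$ in any dimension $d'$. For $R\le1$, the cube $Q_R\subset\mathbb R^d$ is forward invariant.

For $M\ge2L$, let $Z$ be a maximal $\rho/M$-separated subset of $\Omega\setminus B_{\rho/2}$. It is $(\rho,M)$-uniform. For small $\rho$, Lemma 1 applies on $Q_1$ with $r=\rho$, and on $Q_1\setminus B_{2\rho}$ with $r=\rho/M$. Below, $C$ is independent of $\rho$, $M$ and a further parameter $\kappa$, while $C_\kappa$ may depend on $\kappa$.

For $j<d$ we have $\varphi_j^*=x_j$. Put $u=\zeta\varphi_d^*$ and $D=D_d$. The function $x_d\chi_1(x/\rho)-\zeta x_d$ is admissible in (4), so
$$\|u\|_{H^s}\le N:=C\rho^{1-\tau}.$$

**Part 2 (Behavior near the origin).** Let $\psi(y)=u(\rho y)/\rho$ on $B_4$. Its $H^s$ seminorm is bounded. So $\psi$ is a polynomial $p$ of degree $<s$ plus a function bounded in $C^{1,\sigma}(B_4)$, for some $\sigma>0$. By (6),
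$$(a_d-Ay\cdot\nabla)p+\rho\,y_1y_{d-1}\partial_dp$$
is bounded on $B_4$.

The operator $a_d-Ay\cdot\nabla$ is diagonal on monomials and annihilates only $y_d$ and $y_1y_{d-1}$. The coefficient of $y_d$ in $p$ is bounded, since $\partial_d\psi(0)=1$. The part $p'$ of $p$ consisting of all other monomials, except $y_1y_{d-1}$, satisfies $\|p'\|\le C+C\rho\|p'\|$. Consequently $\psi$, *minus a multiple of $y_1y_{d-1}$*, is bounded in $C^{1,\sigma}(B_4)$. In particular there is $c_0\in(0,1)$, independent of $M$ and $\rho$, with
$$u(c_0\rho e_d)\ge c_0\rho/2. \tag{13}$$

Let $\varsigma=u(2\rho e_d)/(2\rho)$. On the axis, $\frac d{dt}\big(u(te_d)/t\big)=-Du(te_d)/(a_dt^2)$. Use (6) with $r=\rho/M$, the Cauchy–Schwarz inequality, and $\int\|u\|^2_{H^s(B(te_d,2Lr))}dt\le CrN^2$. This gives
$$|u(te_d)/t-\varsigma|\le CM^{1-\tau},\qquad2\rho\le t\le1. \tag{14}$$
We must show that $\varsigma$ is small.

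**Part 3 (From the axis to an average).** Fix $\omega\in C_c^\infty(\frac12,\frac34)$ with $\int p\,\omega=p(0)$ for all polynomials $p$ of degree at most $s$. For small $\kappa>0$, define $T$, $\ell_l$ and $\Xi$ by
$$e^{-a_dT}=4\rho,\qquad\ell_l=\kappa\rho e^{a_lT},\qquad\Xi(x)=-\omega'(x_d)\prod_{l<d}\ell_l^{-1}\omega(x_l/\ell_l).$$
Then $\|\Xi\|_{L^1}\le C$ and $\|\Xi\|_{L^2}\le C_\kappa\rho^{-d/2}e^{-T\operatorname{tr}A/2}$. Consider
$$I(t)=e^{a_dt}\int u(S_tx)\,\Xi(x)\,dx,\qquad0\le t\le T.$$
For $x\in\operatorname{supp}\Xi$ and small $\rho$ we have $0\le tx_1x_{d-1}\le\kappa$. So (3) gives $2\rho\le|S_tx|\le Ce^{-a_dt}$. By (7) and a change of variables,
$$|I'(t)|\le Ce^{t\operatorname{tr}A/2}(\rho/M)^{s-1}N\|\Xi\|_{L^2}\le C_\kappa M^{1-s}e^{-(T-t)\operatorname{tr}A/2}.$$

On the same support, $S_Tx/\rho=4x_de_d+O(\kappa)$. The monomial $y_1y_{d-1}$ contributes nothing to $I(T)$, because $\int\omega'=0$. Part 2 and (14) therefore give $I(T)=\varsigma+O(\kappa+M^{1-\tau})$. Hence
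$$|\varsigma|\le|I(0)|+C\kappa+C_\kappa M^{1-\tau}. \tag{15}$$
We will prove that $I(0)\to0$ as $\rho\to0$, for fixed $\kappa$.

**Part 4 (Eliminating the fast variables).** Write points of $\mathbb R^{d_j}$ as $(x,z)$ with $z\in\mathbb R^2$. With $\ell=\ell_{d-1}$, define
$$\Pi_{m+1}u(x)=\int\nabla_zu(x,z)\,\ell^{-1}\omega(z_1/\ell)\,\omega(z_2)\,dz,$$
$$\Pi_jv(x)=\int v(x,z)\,\omega(z_1)\,\omega(z_2)\,dz\qquad(1\le j\le m).$$
Set $v_{m+1}=u$ and $v_{j-1}=\Pi_jv_j$. For $j\le m$, the function $v_j$ maps $\mathbb R^{d_j}$ to $\mathbb R^2$. We have $\|v_j\|_{H^s}\le CK_j$, where
$$K_{m+1}=N,\qquad K_0=\dots=K_m=N\ell^{-3/2}\le C_\kappa\rho^{1-\tau-\varepsilon}.$$

Let $X_j=\operatorname{diag}(e^{-a_1},\dots,e^{-a_{d_j}})$ and define
$$U_{m+1}u=e^{a_d}\,u\circ S_1,\qquad U_jv=\begin{pmatrix}e&x_1\\0&1\end{pmatrix}v\circ X_j\quad(j\le m).$$
For $j\ge1$, the operator $U_j$ preserves the functions that are polynomials of degree $<s$ in $z$. On these functions $\Pi_j$ evaluates the function, or its $z$-gradient, at $z=0$. Hence, by (3), $\Pi_jU_j=U_{j-1}\Pi_j$ on them.

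Put $\vartheta_{m+1}=2+\varepsilon$ and $\vartheta_j=1+\varepsilon$ for $1\le j\le m$. Define
$$\pi_{m+1}=1,\qquad\pi_{j-1}=\pi_j\Big(1-\frac{\vartheta_j}s\Big),\qquad b_j=\frac{(s-1)\pi_j}{s-\pi_j},\qquad R_j=\rho^{b_j}.$$
Then $(\rho^{s-1}R_j)^{\pi_j}=R_j^s$ and $R_{j-1}\ge R_j$. We claim that, for $0\le j\le m+1$,
$$\|U_jv_j-v_j\|_{L^2(Q_R)}\le CK_j(\rho^{s-1}R)^{\pi_j},\qquad R_j\le R\le1. \tag{16}$$
For $j=m+1$ this follows from (2) and (7).

Assume (16) for some $j\ge1$, and fix $R\in[R_j,1]$. Put $\delta=(\rho^{s-1}R)^{\pi_j/s}\le R$ and $\Lambda=e^{\mu_j}$. Let $\nu$ be the least integer with $\Lambda^{-\nu}\le\delta$. By a change of variables and the choice of $\mu_j$,
$$\|U_jv\|_{L^2(Q_R\times Q_{R'})}\le\Lambda^{\vartheta_j}\|v\|_{L^2(Q_R\times Q_{R'/\Lambda})},\qquad R'\le1.$$
Applying (5) in $z$, for each $x$, gives a function $p$ that is polynomial of degree $<s$ in $z$ and satisfies
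$$\|v_j-p\|_{L^2(Q_1\times Q_\delta)}+\delta\|(v_j-p)(\cdot,0)\|_{L^2(Q_1)}\le CK_j\delta^s. \tag{17}$$
For $0\le l<\nu$, estimate (16) on the cube of radius $\max(R,\Lambda^{-l})$ gives
$$\|U_jv_j-v_j\|_{L^2(Q_R\times Q_{\Lambda^{-l}})}\le CK_j\delta^s\max(1,\Lambda^{-l}/R)\le CK_j\delta^{s-1}\Lambda^{-l}. \tag{18}$$

Now write
$$v_j-U_j^\nu p=\sum_{l=0}^{\nu-1}U_j^l(v_j-U_jv_j)+U_j^\nu(v_j-p).$$
Since $\vartheta_j>1$, summing the geometric series yields
$$\|v_j-U_j^\nu p\|_{L^2(Q_R\times Q_1)}\le CK_j\delta^{s-\vartheta_j}. \tag{19}$$
The intertwining relation gives
$$U_{j-1}v_{j-1}-v_{j-1}=(U_{j-1}\Pi_j-\Pi_jU_j)(v_j-U_j^\nu p)+\Pi_j(U_jv_j-v_j).$$
The operator $\Pi_j:L^2(Q_R\times Q_1)\to L^2(Q_R)$ has norm at most $CK_{j-1}/K_j$. By (19), and (18) with $l=0$, the right side has norm at most $CK_{j-1}\delta^{s-\vartheta_j}$. This is (16) for $j-1$.

**Part 5 (The resonance forces the average to vanish).** For $F\in C^\sigma(\mathbb R^{d'})$ and $|\beta|<\sigma$, comparison with the Taylor polynomial gives
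$$R^{|\beta|}|\partial^\beta F(0)|\le CR^{-d'/2}\|F\|_{L^2(Q_R)}+CR^\sigma\|F\|_{C^\sigma}. \tag{20}$$
Let $g_j$ be the second component of $v_j$, for $j\le m$.

Let $F$ be the first component of $U_0v_0-v_0$. Since $a_1=1$, the terms from the first component of $v_0$ cancel in $\partial_1F(0)$, leaving $\partial_1F(0)=g_0(0)$. Apply (16) and (20) with $R=R_0$ and $\sigma=s-n/2-\varepsilon$:
$$|g_0(0)|\le CK_0R_0^{\,s-1-n/2-\varepsilon}.$$

For $1\le j\le m$, use the construction of Part 4 with $R=\delta=R_j$, and put
$$F=g_{j-1}-g_j(X_{j-1}^\nu\,\cdot\,,0).$$
The second component of $\Pi_jU_j^\nu p$ is $p_2(X_{j-1}^\nu\,\cdot\,,0)$, and $(\det X_{j-1})^{-\nu/2}\le C\delta^{-\varepsilon}$. So (17) and (19) give $\|F\|_{L^2(Q_{R_j})}\le CK_0R_j^{s-1-\varepsilon}$. Also $\|F\|_{C^\sigma}\le CK_0$ for $\sigma=s-d_j/2-\varepsilon$. By (20),
$$|g_{j-1}(0)-g_j(0)|\le CK_0R_j^{\,s-d_j/2-\varepsilon}.$$

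Finally, $I(0)=\int g_m(x)\prod_{l\le d-2}\ell_l^{-1}\omega(x_l/\ell_l)\,dx$, and $\ell_l\le\rho^{1-\varepsilon}$ for these $l$. Since $\|g_m\|_{C^\tau}\le CK_0$, the moment conditions on $\omega$ give $|I(0)-g_m(0)|\le CK_0\rho^{(1-\varepsilon)\tau}$. Altogether,
$$|I(0)|\le C_\kappa\rho^{1-\tau-\varepsilon}\Big(\rho^{(1-\varepsilon)\tau}+R_0^{\,s-1-n/2-\varepsilon}+\sum_{j=1}^mR_j^{\,s-d_j/2-\varepsilon}\Big).$$

We check that at $\varepsilon=0$ each exponent of $\rho$ in the parentheses exceeds $\tau-1$. This is clear for the first term. For the others, note that
$$\frac1{b_j}-1=\frac s{s-1}\Big(\frac1{\pi_j}-1\Big).$$
Since $s-1-n/2=(\tau-1)+(m+1)$, the required inequality for $R_0$ is exactly (11).

For $j\ge1$, put $n_j=m+2-j$. Then $s-d_j/2=\tau-1+n_j$, $\pi_j\ge1-n_j/s$ and $s-n_j\ge\tau$. Since $s(\tau-1)/(s-1)<\tau$,
$$\Big(\frac1{b_j}-1\Big)(\tau-1)<\frac{\tau n_j}{s-n_j}\le n_j,$$
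which is the required inequality. By continuity we can fix $\varepsilon>0$, depending only on $s$ and $d$, such that $I(0)\to0$.

**Part 6 (Conclusion).** We may assume $\eta<c_0/4$. Choose $\kappa$ small, then $M$ large, then $\rho_0$ small. Estimates (14) and (15) give statement 1.

On the positive $x_d$-axis, $V^*=P_{dd}u^2$. By (13) and statement 1, $V^*(c_0\rho e_d)>V^*(2\rho e_d)$. The trajectory from $2\rho e_d$ passes through $c_0\rho e_d$, which proves statement 2.

It remains to examine (11). Its left side tends to $0$ as $\tau\to1$. For $d=3$ it reduces to $s^2-2s-2<0$.

Suppose $d\ge4$ and $s\le(d-4)^2/8$. Then $m+\frac52<s\le m^2/2$, so $m\ge4$. With $n_0=m+2$, the bracket in (11) is at most $e^{n_0/(s-2)}-1$. Use $e^t-1\le t/(1-t/2)$ for $0<t<2$, together with $\tau\le s-n_0+\frac12$. The left side of (11) is then less than
$$\frac{n_0\,(s-n_0+\frac12)}{s-2-n_0/2}.$$
This is at most $n_0-1$ exactly when $s\le m^2/2$. ∎

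## 7 Examples

### 7.1 Example 1

Consider $\dot x_1=-2x_1$, $\dot x_2=-a(x_2-x_1^2)$ with $a>2$. The first example of [1] is the case $a=3$. For $a\ne4$, a second principal eigenfunction is $x_2+\frac a{4-a}x_1^2$. At $a=4$ one such eigenfunction is $x_2+2x_1^2\log|x_1|$, and none is $C^2$.

Thus $N_2\to\infty$ at $a=4$ for every $s>3$. Theorem 1 nevertheless shows that (9) is a strict Lyapunov function on any given compact subset of $\Omega^+$, once the quasi-uniform points are sufficiently dense.

### 7.2 Example 2

Consider the overdamped Duffing oscillator $\dot x_1=x_2$, $\dot x_2=-4x_2-3x_1-x_1^3$. In the coordinates $\xi_1=3x_1+x_2$ and $\xi_2=x_1+x_2$ it reads
$$\dot\xi_1=-\xi_1-\tfrac18(\xi_1-\xi_2)^3,\qquad\dot\xi_2=-3\xi_2-\tfrac18(\xi_1-\xi_2)^3.$$
Here $a_2=3a_1$ and $c=-1/8$, so the fast eigenvalue has no $C^3$ principal eigenfunction. Theorem 1 applies for every kernel satisfying (A3).

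### 7.3 Example 3

Theorem 2 covers standard kernels in moderate dimensions. For $d=4$ and $\tau=3/2$ (Matérn $3/2$ or Wendland $C^2$), condition (11) reads $14/15<1$. For $d=6$ and $\tau=5/2$ (Matérn $5/2$ or Wendland $C^4$), it reads $319/189<2$.

The failure also affects nearby nonresonant systems. Fix a point set from Theorem 2 and vary $a_d$ slightly in (12), keeping the other rates fixed. The solution of (4) depends continuously on $a_d$, so the strict inequality in Part 6 persists. The perturbed systems have polynomial principal eigenfunctions, but no single fill distance guarantees a Lyapunov function for all of them.

## 8 Conclusion

For a diagonalizable Jacobian with negative real eigenvalues and at most one resonance, the construction of [1] does not need smooth Koopman eigenfunctions. With the weights (9) and dense quasi-uniform points, it needs only a sufficiently smooth Sobolev kernel. There is no extra requirement in the plane. The threshold is $1+\sqrt3$ in dimension three and $d^2/8+O(d)$ in dimension $d$, although $s>1+d/2$ suffices to define the method.

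We have not decided the endpoint $s=1+\sqrt3$, the exact threshold for $d\ge4$, or whether a fixed matrix $P$ can replace the weights (9). The point sets in Theorem 2 omit a ball of radius $\rho/2$, and the increase of $V^*$ is proved only within distance $2\rho$ of the equilibrium. The theorem therefore leaves open the behavior on full regular grids, and does not exclude a repair by a local quadratic Lyapunov function as in [1, 4]. Several simultaneous resonances, complex eigenvalues and Gaussian kernels are not covered.
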